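\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\aut}{\mathfrak{A}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dn}{\mathrm{dn}}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\ow}{\mathrm{ow}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\EXP}{\textup{\textsc{ExpTime}}}

\title{Near-Optimal Strategies in Multi-Weighted Limit Games\\ on Pushdown Arenas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted limit games on pushdown arenas whose edges carry vectors of nonnegative weights. The value of a play is the largest amount of any one weight that accumulates between two successive prefixes in a given regular language. For every fixed number of weights, we compute a strategy that is within a factor~$1+\epsilon$ of the optimum from a given configuration, in time exponential in the size of the game and in~$1/\epsilon$. This matches the complexity of deciding the winner. In contrast, already for two weights, approximation is 2\EXP-complete if $\epsilon$ is written in binary, and exact optimization is 3\EXP-hard. For one weight and a fixed number of control and automaton states, our algorithm is a fully polynomial approximation scheme.
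\end{abstract}

\section{Introduction}

Reactive synthesis treats the construction of a controller as a game against its environment, in which a winning strategy is a correct controller. For finite-state systems and $\omega$-regular specifications, these games were solved by B\"uchi and Landweber~\cite{BL69}. Systems with recursion give rise to games on the configuration graphs of pushdown machines, which Walukiewicz showed to be \EXP-complete~\cite{Wal01}.

Correct controllers can differ widely in the resources they use. For recurrence properties, Murano, Rubin, and Zimmermann~\cite{MRZ20} capture this by \emph{weighted limit games}. The controller has to produce infinitely many play prefixes in a regular language, and it is charged for the heaviest stretch between two of them. They compute optimal strategies on finite arenas in polynomial time. They also exhibit a one-counter arena on which the controller wins but cannot guarantee any finite value, and they propose infinite arenas as the next case to be understood.

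We solve this problem on pushdown arenas, and we do so for several resources at once. Think of a recursive server that has to complete each job within a time budget and an energy budget, and that can trade one for the other. There are two obstacles, and each of them costs the direct approach one exponential. First, recursion produces doubly exponential values. Even for minimizing the number of moves to a target, the algorithm of Carayol and Hague~\cite{CH18} takes doubly exponential time. Second, with two resources a procedure call has no single worst outcome. Its summary is a trade-off curve, and there are triply exponentially many such curves.

We show that both exponentials are unavoidable for exact optimization, and that both disappear if we accept an error of, say, one percent. Our contributions are the following.
\begin{enumerate}
\item For every fixed number~$k$ of nonnegative weights, a $(1+\epsilon)$-optimal strategy from a given configuration can be computed in time exponential in the size of the game and in~$1/\epsilon$. So, for fixed~$k$ and~$\epsilon$, playing almost optimally has the same complexity as winning. If the number of control and automaton states is fixed too, the running time is polynomial.

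\item For $k=1$, the running time is $(N/\epsilon)^{\poly(n)}$, where $N$ is the size of the game and $n$ is the number of pairs of a control state and an automaton state. The reason is a rounding theorem: polynomially many significant bits suffice for all numbers in a procedure summary.

\item On \emph{every} arena, a bound on $k$ weights reduces, up to a factor~$1+\epsilon$, to a bound on a single weight. The reduction lets the players negotiate prices for the resources. On pushdown arenas it multiplies the number of control states by a factor that depends only on $k$ and~$\epsilon$.

\item Precision has a provable cost. For $k=2$, approximation is 2\EXP-complete if $\epsilon$ is written in binary, and deciding whether the optimal value is below~$2^e$, for $e$ in binary, is 3\EXP-complete. If $k$ is part of the input, approximation is 2\EXP-complete even for $\epsilon=1/2$.
\end{enumerate}

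Our summaries are a quantitative version of those of Walukiewicz, and the decidability of whether the value is finite already follows from work on cost automata~\cite{BCKPV14}. Section~\ref{sec-related} discusses these and the other ideas we build on. Proofs that are not given in the main part can be found in the appendix.

\section{Definitions}

We write $\nats$ for the nonnegative integers. For a vector~$z$ with nonnegative entries, $\norm{z}$ is its largest entry and $|z|$ is the sum of its entries. Vectors are compared entrywise. Throughout, $1/\epsilon$ is a positive integer.

\paragraph*{Infinite Games}
An arena with $k$ weights consists of a countable directed graph~$(V,E)$ without dead ends, a partition of $V$ into vertices of Player~$0$ and of Player~$1$, a weight function~$w\colon E\to\nats^k$, and a coloring~$c\colon V\to C$ with $C$ finite. The weight of a finite path is the sum of the weights of its edges. A play is an infinite path. A strategy for Player~$0$ assigns to every finite path that ends in one of her vertices a successor of that vertex. A path is consistent with the strategy if all her moves on it are the assigned ones.

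\paragraph*{Weighted Limit Games}
A game~$\game$ consists of an arena, an initial vertex, and a deterministic finite automaton~$\aut$ over~$C$. Position~$j$ of a play~$\rho=v_0v_1\cdots$ is \emph{accepting} if $\aut$ accepts $c(v_0)\cdots c(v_j)$. We put
\[
\val(\rho)=\sup_{j\in\nats}\ \min_{j'>j\text{ accepting}}\norm{w(v_j\cdots v_{j'})},
\]
with $\min\emptyset=\infty$. For $k=1$, this is the definition of~\cite{MRZ20}. A \emph{phase} is an infix that leads from position~$0$ or from an accepting position to the next accepting position. Thus, $\val(\rho)\le b$ means that $\rho$ has infinitely many phases and that no weight exceeds~$b$ in any of them. Different positive budgets for the $k$ weights can be expressed by rescaling.

The value~$\val(\sigma)$ of a strategy~$\sigma$ for Player~$0$ is the supremum of the values of the consistent plays from the initial vertex. The value of the game is $\val(\game)=\min_\sigma\val(\sigma)\in\nats\cup\{\infty\}$.

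\paragraph*{Pushdown Arenas}
A pushdown system has a finite set~$P$ of control states, a finite stack alphabet~$\Gamma$, and transitions $(p,\gamma)\to(p',u)$ with $u\in\Gamma^{\le2}$. Such a transition leads from a configuration~$(p,\gamma u')$ to $(p',uu')$, and $(p,\gamma)$ is called the \emph{head} of the former. Each transition has a weight in~$\nats^k$, written in binary, and each head has an owner and a color. The vertices of the arena are the configurations that are reachable from a given initial one. We assume that all of them have a successor, so in particular the stack never becomes empty.

A \emph{pushdown game} is a game on such an arena. We write $N\ge2$ for the length of its description and $n=|P|\cdot|Q|$, where $Q$ is the set of states of~$\aut$. We store the state of~$\aut$ in the control state. From now on, there are therefore $n$ control states, and whether a position is accepting depends only on its head. Accordingly, we speak of accepting heads and vertices.

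\paragraph*{Pushdown Strategies}
A \emph{pushdown strategy} is given by a deterministic pushdown transducer that reads the transitions of the play and outputs the moves of Player~$0$. It may take a bounded number of steps per transition. A pushdown strategy \emph{with registers} also has $k$ integer registers, which it can reset, increase by constants, and compare with constants.

\section{Weighted Limit Games on Pushdown Arenas}

Our main result is an approximation scheme for pushdown games.

\begin{theorem}\label{thm-main}
There is a polynomial~$g$ with the following property. Given a pushdown game~$\game$ with $k$ nonnegative weights and given~$\epsilon$, one can decide whether $\val(\game)$ is finite and, if so, compute a strategy~$\sigma$ and a number~$b$ with
\[\val(\sigma)\le b\le(1+\epsilon)\cdot\val(\game).\]
\begin{enumerate}
\item\label{main-one} For $k=1$, this takes time $(N/\epsilon)^{g(n)}$, and $\sigma$ is a pushdown strategy.
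\item\label{main-many} For arbitrary~$k$, this takes time $N^{g(n')}$ with $n'=n\cdot(50k/\epsilon)^{2k}$, and $\sigma$ is a pushdown strategy with registers.
\end{enumerate}
Moreover, if $\val(\game)$ is finite, then it is at most $2^{N^{g(n)}}$.
\end{theorem}

For fixed~$n$, Item~\ref{main-one} is a fully polynomial approximation scheme. The exact problem is NP-hard even in this case.

\begin{example}
Let $a_1,\ldots,a_r\in\nats$. For $j=1,\ldots,r$, Player~$0$ pushes either $(j,1)$ or $(j,2)$ at no cost. Then Player~$1$ picks a control state~$p\in\{1,2\}$. The pushed symbols are removed, where $(j,p)$ costs~$a_j$ and the others are free, and the play ends in an accepting loop of weight~$0$. The value is $\frac12\sum_j a_j$ if and only if the numbers can be split into two parts of equal sum.
\end{example}

Item~\ref{main-many} does not follow from Item~\ref{main-one} by fixing a linear combination of the weights.

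\begin{example}\label{ex-scalar}
Player~$1$ chooses between the weights $(1,0)$ and $(0,1)$, then Player~$0$ makes the same choice, and then the play ends in an accepting loop of weight~$(0,0)$. She achieves value~$1$ by choosing what he did not. Under any fixed linear combination, however, some optimal strategy ignores his move, and such a strategy has value~$2$.
\end{example}

We prove Theorem~\ref{thm-main} in three steps. Subsection~\ref{sub-round} establishes the rounding theorem for abstract systems of inequalities on trees. Subsection~\ref{sub-one} applies it to games with one weight. Subsection~\ref{sub-many} reduces several weights to one.

\subsection{Rounding in Sum Systems}\label{sub-round}

A \emph{sum system}~$\sys$ consists of a finite set~$T$ of types, an initial type, a set~$I$ of $d\ge1$ indices, and finitely many rules. A rule has a type and a finite, possibly empty, list of children. Each child has a type and may be \emph{marked}. A rule also has finitely many constraints of the form
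\[x[i]\ \ge\ w+\xi_1+\cdots+\xi_l\qquad(i\in I,\ w\in\nats,\ 0\le l\le2),\]
where each $\xi$ is a variable~$x_j[i']$ for a child~$j$ and an index~$i'$.

A \emph{derivation} is a finite or infinite tree labeled by rules. Its root has the initial type, and each node has the children that its rule prescribes. It is \emph{live} if every infinite branch contains infinitely many marked children. A \emph{ranking} assigns a vector~$x_u\in\nats^I$ to each node~$u$ so that the constraints at~$u$ hold, reading $x$ as $x_u$ and $x_j$ as the vector of the $j$-th child. We call $(u,i)$ a \emph{cell} and $x_u[i]$ its \emph{rank}. The value~$\val(\sys)$ is the least~$b$ such that some live derivation has a ranking with all ranks at most~$b$, or $\infty$ if there is no such~$b$.

For finite $D\subseteq\nats$, consider the following B\"uchi game~$\sys[D]$. At a position $(t,x)\in T\times D^I$, Player~$0$ picks a rule of type~$t$ and vectors $x_j\in D^I$ that satisfy its constraints together with~$x$. Player~$1$ picks a child~$j$, say of type~$t_j$, and the play continues at~$(t_j,x_j)$. A player who cannot move loses. Player~$0$ wins an infinite play if infinitely many of the chosen children are marked. Her winning strategies unfold to ranked live derivations, and conversely. Finite B\"uchi games are positionally determined and solvable in polynomial time (see, e.g.,~\cite{GTW02}).

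\begin{remark}\label{rem-finite}
Some live derivation has a ranking with all ranks in~$D$ if and only if Player~$0$ wins $\sys[D]$ from a position with the initial type. In this case, a positional strategy yields such a derivation as the unfolding of a graph with at most $|T|\cdot|D|^d$ vertices.
\end{remark}

We would like $D$ to consist of the \emph{$p$-bit numbers}, i.e., those of the form $m\cdot2^e$ with $m,e\in\nats$ and $m<2^p$, for a small~$p$. But every addition then causes a rounding error, and these errors compound along the derivation. So we first rebuild the derivation to make all chains of additions short.

Fix a ranked derivation. Two nodes are \emph{similar} if they have the same type and the same indices of rank zero. A \emph{rearrangement} is a derivation made of copies of the given nodes, subject to three conditions: its root is a copy of the root, copies keep their rule, and the $j$-th child of a copy of~$u$ is a copy of a node similar to the $j$-th child of~$u$. Copies inherit their ranks, although the inherited ranks may violate the constraints.

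A \emph{step} leads from a cell~$(u,i)$, via a constraint at~$u$ with left side~$x[i]$, to one of the cells on the right side. It is \emph{proper} if the remaining summands of that right side, evaluated with the inherited ranks, have a positive sum. A \emph{thread} is a finite sequence of consecutive steps. An \emph{expansion} of a cell is an expression obtained from it by finitely often replacing an occurrence of a cell with the right side of one of its constraints. It consists of a constant and a sum of cells.

\begin{lemma}\label{lem-shallow}
Consider a derivation with a ranking whose ranks are at most $V\ge3$, and let $1<\lambda\le\infty$. Put $\kappa=5+2\log_\lambda V$, where $\log_\infty V=0$. There is a rearrangement with the following properties.
\begin{enumerate}
\item Every thread that starts at the root has at most $H=\bigl(d\,(|T|\kappa^{d^2}+1)\bigr)^{d+1}$ proper steps.
\item If $\lambda<\infty$, then every expansion of a root cell of rank~$x$ has a constant of at most $x^{\lambda^{d+1}}$.
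\end{enumerate}
\end{lemma}

Here is the idea. Follow each rank of the root down a branch, always moving to the largest available rank that is not larger. These trajectories never rise and never split, so their number induces a hierarchy with $d+1$ levels. Within a level, we describe a node by the approximate distances between its ranks and the trajectories. We replace it by a node with the same description whose trajectories are as low as possible. Afterwards a thread meets only few distinct ranks on this level, which bounds the number of its proper steps.

A replacement may raise a rank from $y$ to~$y'$. However, we will have $(y')^\lambda\le x^{\lambda-1}y$, where $x$ is the rank the thread had after the previous replacement. As a consequence, raising all ranks to the power~$\lambda$ pays for arbitrarily many replacements on one level. The error thus depends only on the number of levels.

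Lemma~\ref{lem-shallow} yields the rounding theorem. We use $\lambda=\infty$ for its first item and $\lambda$ close to~$1$ for the second.

\begin{lemma}\label{lem-round}
There is a polynomial~$g_0$ such that the following holds. Let $\sys$ be a sum system with $d$ indices, constants at most~$W$, and $\val(\sys)=b<\infty$. Put $Z=|T|+\lceil\log_2(W+2)\rceil$.
\begin{enumerate}
\item\label{round-bound} We have $b\le2^{Z^{g_0(d)}}$.
\item\label{round-bits} If $2^p\ge(Z/\epsilon)^{g_0(d)}$, then some live derivation has a ranking by $p$-bit numbers that are at most $(1+\epsilon)b$.
\end{enumerate}
\end{lemma}

\subsection{Computing Near-Optimal Strategies for One Weight}\label{sub-one}

Let $\game$ be a pushdown game with $k=1$. We first bring it into a normal form in which every head~$(p,\gamma)$ is of one of three kinds.
\begin{itemize}
\item A \emph{choice} has one or two transitions, of the form $(p,\gamma)\to(p,\gamma_j)$.
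\item A \emph{call} has a single transition $(p,\gamma)\to(p,\gamma_1\gamma_2)$.
\item A \emph{return} has a single transition, which removes~$\gamma$ and leads to some state~$p'$.
\end{itemize}
Only returns may be accepting or have nonzero weight, and the initial stack has height one.

To obtain this form, let the owner of an original head~$(p,\gamma)$ select a transition $\tau\colon(p,\gamma)\to(p',u)$ by a chain of choices over fresh top symbols. Then $|u|$ calls turn the top symbol into $\langle\tau\rangle u$, for a fresh symbol~$\langle\tau\rangle$. The head $(p,\langle\tau\rangle)$ is a return to~$p'$ with the weight of~$\tau$, and it is accepting if $(p,\gamma)$ was. Further calls build the initial stack. This construction is polynomial, adds no control states, and preserves the values of plays. Pushdown strategies translate back by grouping steps.

A finite path is \emph{complete} if its last configuration is the first one whose stack is lower than at the start. Its \emph{outcome} is the pair~$(p,f)$, where $p$ is the last control state, and $f=1$ if a vertex other than the last one is accepting and $f=0$ otherwise. The \emph{open weight}~$\ow(\pi)$ of a finite path~$\pi$ is the weight accumulated since the latest accepting vertex other than the last vertex of~$\pi$. If there is no such vertex, it is the whole weight of~$\pi$. The value of a play with infinitely many accepting positions is the supremum of the open weights of its prefixes.

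We define a sum system~$\sys_\game$. Its types are the triples $(p,\gamma,O)$ of a head and a set~$O$ of outcomes. The initial type consists of the initial head and~$\emptyset$. Its indices are the $2n$ outcomes and two symbols $*$ and~$\circ$. Intuitively, $x[e]$ bounds the open weight of the complete paths with outcome~$e$, and $x[*]$ bounds the weight accumulated up to the first accepting vertex. The index~$\circ$ accounts for phases that extend across the end of a call. The rules of type~$(p,\gamma,O)$ are all those of the following forms.
\begin{itemize}
\item For a return to~$p'$ of weight~$w$, let $f=1$ if it is accepting and $f=0$ otherwise. We require $(p',f)\in O$. There are no children. The constraints are $x[p',f]\ge w$ and, if $f=0$, also $x[*]\ge w$.

\item For a choice, there are children of types $(p,\gamma_j,O_j)$ with $O_j\subseteq O$. There is one for every transition if the head belongs to Player~$1$, and one for a single transition otherwise. The constraints are $x[i]\ge x_j[i]$ for $i\in O_j\cup\{*\}$.

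\item For a call, there is a child~$0$ of some type $(p,\gamma_1,O_0)$. For each $e=(q,f)\in O_0$, there is a child~$e$ of some type $(q,\gamma_2,O_e)$, which is marked if $f=1$. We require $(q',\max\{f,f'\})\in O$ for all $(q',f')\in O_e$. The constraints are $x[*]\ge x_0[*]$ and, for each $e=(q,f)\in O_0$,
\begin{align*}
x[\circ]&\ge x_0[e]+x_e[*], & x[q',f]&\ge x_0[e]+x_e[q',0] \quad\text{for }(q',0)\in O_e,\\
x[*]&\ge x_0[e]+x_e[*]\quad\text{if }f=0, & x[q',1]&\ge x_e[q',1] \quad\text{for }(q',1)\in O_e.
\end{align*}
\end{itemize}
No other children are marked.

\begin{lemma}\label{lem-system}
We have $\val(\sys_\game)=\val(\game)$. Given a finite graph that unfolds to a live derivation with a ranking bounded by~$b$, one can compute in polynomial time a pushdown strategy of value at most~$b$.
\end{lemma}

Item~\ref{main-one} of Theorem~\ref{thm-main} follows. The system $\sys_\game$ has $d=2n+2$ indices and $N^{O(1)}2^{O(n^2)}$ types and rules, and each rule has at most $2n+1$ children. Take the least~$p$ allowed by Lemma~\ref{lem-round}, and let $D$ be the set of $p$-bit numbers up to $2\cdot2^{Z^{g_0(d)}}$. Both $|D|$ and the length of its elements are at most $(N/\epsilon)^{\poly(n)}$, and hence so is the size of~$\sys_\game[D]$.

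We search for the least $b\in D$ such that Player~$0$ wins $\sys_\game[D\cap[0,b]]$ from a position with the initial type. By Remark~\ref{rem-finite} and Lemmas~\ref{lem-round} and~\ref{lem-system}, such a~$b$ exists if and only if $\val(\game)$ is finite. In that case $b\le(1+\epsilon)\val(\game)$, and we obtain a pushdown strategy of value at most~$b$. For $k=1$, the bound on finite values is Item~\ref{round-bound} of Lemma~\ref{lem-round}.

\subsection{Computing Near-Optimal Strategies for Several Weights}\label{sub-many}

Now let $\game$ be a game with $k$ weights on an arbitrary arena in which acceptance depends only on the current vertex. We want to test approximately whether $\val(\game)\le B$, for a positive integer~$B$.

It is natural to keep $k$ coarse counters that measure the weights in units of~$B/m$, for a small~$m$. But a typical edge contributes only a tiny fraction~$\eta$ of a unit, so rounding it up or down is useless. Incrementing the counter with probability~$\eta$ would work, but would produce a stochastic pushdown game. We replace the random choice by an insurance contract. Player~$0$ names a price~$\theta$ and pays the premium~$\theta\eta$. Player~$1$ decides whether the counter is incremented, and if he increments it, she receives~$\theta$. The payments for all $k$ counters go into one account. Since the prices may change during the play, this avoids the problem in Example~\ref{ex-scalar}.

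Formally, fix an integer $s>11k$ and put $m=s^2$ and $M=2m$. Lower all weight entries above~$2B$ to~$2B$. The game $\game_{B,s}$ has one weight. It simulates $\game$ and maintains a vector $z\in\{0,\ldots,M\}^k$, which is initially zero. A move from a vertex~$v$ is simulated as follows.
\begin{enumerate}
\item If $v$ is accepting, then an edge of weight $kM-|z|+\norm{z}$ resets $z$ to zero and leads to an accepting vertex. These are the only accepting vertices of~$\game_{B,s}$.
\item The owner of~$v$ selects an edge~$(v,v')$.
\item For each $i=1,\ldots,k$, the players play $M$ \emph{rounds} with $\eta=w(v,v')_i/(2B)\in[0,1]$. In a round, Player~$0$ picks $\theta\in\{0,\frac1s,\frac2s,\ldots,1\}$. Then Player~$1$ picks $\beta\in\{0,1\}$ subject to $z_i+\beta\le M$, and $\beta$ is added to~$z_i$. His move has weight $\theta(\eta-\beta)+\beta\ge0$.
\item The simulation continues at~$v'$.
\end{enumerate}
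All other edges have weight zero. The weights become integers when multiplied by~$2Bs$, and we ignore this scaling in the analysis.

During a phase, let $A$ be the sum of the terms $\theta(\eta-\beta)$ so far, and let $c_i$ be the sum of the numbers~$\eta$ in the rounds for~$i$. At the end of the phase, $c\cdot B/m$ is its (lowered) weight in~$\game$. The summands~$\beta$ add up to~$|z|$, so its weight in~$\game_{B,s}$ is
\begin{equation}\label{eq-phase}
kM+A+\norm{z}.
\end{equation}
Either player can prevent $A+\norm{z}$ from deviating much from~$\norm{c}$ in the other's favor. This gives the following result.

\begin{lemma}\label{lem-price}\hfill
\begin{enumerate}
\item\label{price-complete} If $\val(\game)\le B$, then $\val(\game_{B,s})\le kM+m+7ks$.
\item\label{price-sound} Every strategy~$\sigma'$ for $\game_{B,s}$ of value at most $kM+m+8ks$ induces a strategy~$\sigma$ for~$\game$ of value at most $(1+11k/s)B$. If $\sigma'$ is a pushdown strategy, then $\sigma$ is a pushdown strategy with registers, computable in polynomial time from $\sigma'$ and~$\game_{B,s}$.
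\end{enumerate}
\end{lemma}

We can now finish the proof of Theorem~\ref{thm-main}. Let $\game$ be a pushdown game. Adding up its $k$ weights gives a game with one weight whose value lies between $\val(\game)$ and $k\cdot\val(\game)$. This proves the bound on finite values. Applying Item~\ref{main-one} with accuracy~$1$ to this game decides finiteness. In the finite case it gives a number~$b_0$ with $\val(\game)\le b_0\le2k\cdot\val(\game)$ and a strategy of value at most~$b_0$. If $b_0=0$, we are done.

Otherwise, put $s=33k/\epsilon$ and $R=6k/\epsilon$. Our candidates for~$B$ are the positive numbers among $\lfloor jb_0/R\rfloor$ for $1\le j\le R$. The least~$j$ with $jb_0/R\ge\val(\game)$ gives a candidate with
\[\val(\game)\le B\le(1+\epsilon/3)\val(\game).\]
Each $\game_{B,s}$ is a pushdown game. We keep $z$ in the control state and all other bookkeeping in the top stack symbol, and we perform the stack operation after the rounds. So there are $n(M+1)^k\le n'$ control states, and the description has length polynomial in $N$, $n'$, and $\log B\le N^{\poly(n)}$.

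For each candidate, we apply Item~\ref{main-one} to $\game_{B,s}$ with accuracy~$1/(4s)$. This takes time $N^{\poly(n')}$. A candidate \emph{succeeds} if the resulting bound is at most $kM+m+8ks$. As $kM+m+7ks\le4ks^2$, every candidate $B\ge\val(\game)$ succeeds by Lemma~\ref{lem-price}.\ref{price-complete}. For the least successful candidate, Lemma~\ref{lem-price}.\ref{price-sound} gives a strategy of value at most
\[b=(1+\epsilon/3)B\le(1+\epsilon/3)^2\val(\game)\le(1+\epsilon)\val(\game).\]

\section{The Cost of Precision}\label{sec-lower}

Pushdown B\"uchi games are \EXP-hard~\cite{Wal01}. With all weights zero, they are games of value $0$ or~$\infty$. Hence exponential time is necessary for every~$k$ and every~$\epsilon$. We now show that the stronger dependence on $k$ and $\epsilon$ in Item~\ref{main-many} of Theorem~\ref{thm-main} is necessary as well.

We say that approximation is \emph{hard} for a complexity class if every language in the class has a polynomial-time reduction to triples $(\game,\epsilon,b)$ such that $\val(\game)\le b$ for positive instances and $\val(\game)>(1+\epsilon)b$ for negative ones. It is \emph{complete} if it can also be carried out within the time bound of the class.

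\begin{theorem}\label{thm-lower}
The following holds for pushdown games.
\begin{enumerate}
\item\label{low-zero} For $k=2$ and some fixed~$n$, no algorithm approximates the value within a factor $1+\epsilon$ in time polynomial in $N$ and~$1/\epsilon$.
\item\label{low-one} Approximation is 2\EXP-complete for $k=2$ and $1/\epsilon$ in binary. The same holds for $\epsilon=1/2$ if $k$ is part of the input.
\item\label{low-two} Deciding $\val(\game)<2^e$, for $e$ in binary, is 3\EXP-complete, and hardness holds for $k=2$. The exact value can be computed in triply exponential time, but not in doubly exponential time.
\end{enumerate}
\end{theorem}

All three lower bounds use the fact that two weights can test numbers for equality. For $0\le a,a'<S$, we have
\begin{equation}\label{eq-test}
\norm{(a,\,S-1-a)+(S-1-a',\,a')}=S-1+|a-a'|.
\end{equation}
At precision~$1/S$, the players can therefore compare addresses on a tape of length~$S$ that is written on the stack. Taking $S$ polynomial, exponential, and doubly exponential gives the three items.

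\section{Related Work}\label{sec-related}

Optimal strategies on pushdown arenas were considered by Cachat~\cite{Cac02}. The closest predecessor of our work is by Carayol and Hague~\cite{CH18}. They minimize the number of moves in reachability games in doubly exponential time, and they show that this number can be doubly exponential. Their games are the case of one unit weight and one nontrivial phase, for which Theorem~\ref{thm-main} saves an exponential at the price of a factor~$1+\epsilon$. Neider, Totzke, and Zimmermann~\cite{NTZ20} compute optimally resilient strategies in pushdown safety games in triply exponential time and relate them to optimal reachability.

Another line of work asks whether resettable counters can be kept bounded at all. For pushdown arenas, decidability results are due to Chatterjee and Fijalkow~\cite{CF13}, Lang~\cite{Lan14}, and Blumensath et al.~\cite{BCKPV14}. They concern the existence of a bound rather than its approximation. With weights of both signs, energy games~\cite{AAHMKT14} and mean-payoff games~\cite{CV12} on pushdown arenas are undecidable. On finite graphs, several resources appear in consumption games~\cite{BCKN12} and in multi-objective approximation~\cite{PY00}. The usual scaling arguments of the latter area rely on short paths, which pushdown arenas do not offer.

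Rounding is well known to be harmless in additions of small depth. Lampis~\cite{Lam14} treats deep addition trees by randomized rounding, whereas Lemma~\ref{lem-shallow} changes the tree. The hierarchy in its proof is in the spirit of Simon's factorization forests~\cite{Sim90} and Colcombet's deterministic version for trees~\cite{Col07}. Colcombet and Daviaud~\cite{CD13} use factorization forests to compare distance automata approximately. Our hierarchy is defined from the order of the ranks and has only linear height, which is what keeps the algorithm singly exponential.

The coarse counters of Subsection~\ref{sub-many} are inspired by approximate counting~\cite{Mor78}. Replacing chance by prices and bets is the viewpoint of game-theoretic probability~\cite{SV01}, and the quadratic potentials in our analysis are those of approachability~\cite{Bla56}. The lower bounds follow the familiar pattern of writing a computation on the stack and challenging it~\cite{Wal01,LMS04}, with nested addresses as in~\cite{CW07}. Pushdown games that generate doubly exponential quantities appear in~\cite{CF13,CH18}.

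\section{Conclusion}

For a fixed number of weights and a fixed accuracy, near-optimal play in weighted limit games on pushdown arenas has the same complexity as winning. With two weights, polynomially many correct digits cost one more exponential, and the exact optimum costs two. The two tools behind the upper bound do not mention a stack, and they may be useful for other classes of arenas.

Our results assume that all weights share one specification. We do not know whether exponential time suffices if each weight is reset by its own regular language. We also work from one initial configuration, whereas the strategies of~\cite{MRZ20} are optimal from all vertices of a finite arena simultaneously. Finally, we have not tried to minimize the degree of the polynomial~$g$.

\clearpage
\appendix
\section{Appendix}

\subsection{Proofs Omitted in Subsection~\ref{sub-round}}

\subsubsection{Proof of Lemma~\ref{lem-shallow}}

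We need two preparations. The first is an approximate comparison of numbers $a,y\in\{0,\ldots,V\}$:
\[
\cmp(a,y)=\begin{cases}
\textsf{zero}&\text{if }y=0,\\
\textsf{above}&\text{if }y>a,\\
\textsf{equal}&\text{if }0<y=a,\\
\lfloor\log_\lambda\ln(a/y)\rfloor&\text{if }0<y<a.
\end{cases}
\]
For $\lambda=\infty$, the last expression is read as~$0$. In the last case we have $1/V\le\ln(a/y)\le V$. Hence $\cmp$ takes at most $\kappa$ values.

\begin{remark}\label{rem-cmp}
Let $y\le a\le x$ and $a'\le a$, and let $\cmp(a,y)=\cmp(a',y')$. Then $y'\le x$, and $y<x$ implies $y'<x$. If $\lambda<\infty$, then also $(y')^\lambda\le x^{\lambda-1}y$.
\end{remark}

Indeed, in the cases \textsf{zero} and \textsf{equal} we have $y'\le y$, which implies all claims. Otherwise, $y'<a'\le x$. For finite~$\lambda$, we then have $\lambda\ln(a'/y')\ge\ln(a/y)$, and so $(y')^\lambda\le(a')^\lambda\, y/a\le x^{\lambda-1}y$.

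The second preparation defines the trajectories. For a node~$u$ of the given derivation, let $X_u=\{0\}\cup\{x_u[i]\mid i\in I\}$. For a child~$v$ of~$u$, define $\dn_{u,v}\colon X_u\to X_v$ by
\[\dn_{u,v}(y)=\max\{y'\in X_v\mid y'\le y\}.\]
Extend this to all descendants~$v$ of~$u$ by composition, with $\dn_{u,u}$ the identity. These maps are monotone and never increase their argument. Put $Y_{u,v}=\dn_{u,v}(X_u)$. Then $1\le|Y_{u,v}|\le d+1$, and
\begin{equation}\label{eq-incl}
Y_{u,e}\subseteq Y_{v,e}\quad\text{whenever $v$ lies on the path from $u$ to $e$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-shallow}]
A \emph{piece} is a nonempty connected set~$U$ of nodes. Its \emph{frontier} consists of the children of its nodes that are not in~$U$. A piece with root~$u$ is \emph{$r$-wide} if $|Y_{u,v}|\ge r$ for all $v\in U\setminus\{u\}$. The whole derivation is $1$-wide, and a $(d+2)$-wide piece is a single node.

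A rearrangement of~$U$ is defined like one of the whole derivation, with two changes. Its root is a copy of~$u$. It consists of copies of nodes of~$U$ and of \emph{holes}, which are copies of frontier nodes that have ranks, but no children and no constraints.

Let $K=|T|\kappa^{d^2}$, $H_r=(d(K+1))^{d+2-r}$, and $\alpha_r=\lambda^{d+2-r}$. By downward induction on~$r$, we show that every $r$-wide piece~$U$ with root~$u$ has a rearrangement~$\widehat U$ in which the following holds for every root cell, whose rank we call~$x$.
\begin{description}
\item[(A)] If a thread leads from this cell to a cell of rank~$y$ in a hole that copies~$e$, then $y\le\dn_{u,e}(x)$. If the thread has a proper step, then also $y<x$.
\item[(B)] Every thread from this cell has at most $H_r$ proper steps.
\item[(C)] Let $\lambda<\infty$. If an expansion of this cell has constant~$w$, and the occurrences of hole cells in it have ranks $y_1,\ldots,y_l$, then $w+\sum_jy_j^{\alpha_r}\le x^{\alpha_r}$.
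\end{description}
For $r=1$ and the whole derivation, (B) and (C) are the claims of the lemma.

For $r=d+2$, take $u$ with its children as holes. Then (A), (B), and (C) hold because the given ranking satisfies the constraints. Now let $r\le d+1$.

\medskip\noindent\emph{Cutting the piece.}
We define \emph{cut nodes} from the top down. The root~$u$ is one. Another node $e\in U$ is one if $|Y_{v,e}|\le r$, where $v$ is the nearest cut node strictly above~$e$. The cut nodes split $U$ into pieces~$U_v$, one with root~$v$ for each cut node~$v$. These pieces are $(r+1)$-wide, so the induction hypothesis provides rearrangements~$\widehat U_v$.

A frontier node~$e$ of~$U_v$ is either a frontier node of~$U$ or a cut node. In the second case we have $|Y_{v,e}|\le r\le|Y_{u,e}|$, so (\ref{eq-incl}) gives
\begin{equation}\label{eq-same}
Y_{v,e}=Y_{u,e}.
\end{equation}

For a cut node~$v$, define the vector~$a_v\in\nats^I$ by $a_v[i]=\dn_{u,v}(x_u[i])$. The \emph{class} of a cut node $v\ne u$ consists of its type and the table of all $\cmp(a_v[i],x_v[i'])$ for $i,i'\in I$. There are at most $K$ classes, and nodes of the same class are similar.

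Fix a well-order of the cut nodes other than~$u$ in which nodes with smaller~$|a_v|$ come first. A \emph{candidate} for such a node~$e$ is a cut node $v\neq u$ of the same class with $a_v\le a_e$. Let $\rep(e)$ be the first candidate. It exists, since $e$ is a candidate for itself.

To construct~$\widehat U$, start with~$\widehat U_u$. Replace every hole that copies a cut node~$e$ by a fresh copy of $\widehat U_{\rep(e)}$, and repeat this indefinitely. Since $e$ and $\rep(e)$ are similar, the limit is a rearrangement of~$U$, and the replacements do not change which steps are proper.

\medskip\noindent\emph{The effect of one replacement.}
Consider a thread of~$\widehat U_v$ from a root cell of rank~$x$ to the cell with index~$i'$ of a hole that copies a cut node~$e$. Put $y=x_e[i']$ and $y'=x_{\rep(e)}[i']$. We claim that
\begin{equation}\label{eq-jump}
y'\le x,\qquad y'<x\ \text{ if the thread has a proper step},\qquad (y')^\lambda\le x^{\lambda-1}y\ \text{ if }\lambda<\infty.
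\end{equation}
Let $a=\dn_{v,e}(x)$. By (A) for~$\widehat U_v$, we have $y\le a\le x$, and $y<x$ if there is a proper step. If $y=0$, then $y'=0$ and the claim holds. Otherwise $a$ is a nonzero element of~$Y_{v,e}$. By~(\ref{eq-same}), we have $a=a_e[i]$ for some~$i$. The claim now follows from Remark~\ref{rem-cmp} with $a'=a_{\rep(e)}[i]$.

\medskip\noindent\emph{Proof of (A).}
A thread of~$\widehat U$ from the root cell with index~$i$ splits into portions that run through copies of $\widehat U_{v_0},\ldots,\widehat U_{v_t}$. Here $v_0=u$ and $v_q=\rep(e_q)$, where $e_q$ is a cut node on the frontier of~$U_{v_{q-1}}$. Let $y_q$ be the rank at which the $q$-th portion starts. By~(\ref{eq-jump}),
\begin{equation}\label{eq-chain}
x=y_0\ge y_1\ge\cdots\ge y_t,
\end{equation}
and each portion before the last that contains a proper step causes a strict decrease.

We show $y_q\le a_{v_q}[i]$ by induction on~$q$. For $q=0$ we have equality. Suppose the inequality holds for~$q$, and that the $q$-th portion, viewed in $\widehat U_{v_q}$, ends at rank~$y$ in a hole that copies~$e$. By (A) for $\widehat U_{v_q}$ and monotonicity,
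\begin{equation}\label{eq-below}
y\le\dn_{v_q,e}(y_q)\le\dn_{v_q,e}(a_{v_q}[i])=\dn_{u,e}(x).
\end{equation}
If $q<t$, then $e=e_{q+1}$ and the right side is~$a_e[i]$. The corresponding entry in the class of~$e$ is thus not \textsf{above}. As $v_{q+1}$ has the same class, we get $y_{q+1}\le a_{v_{q+1}}[i]$.

If the thread ends in a hole of~$\widehat U$, then (\ref{eq-below}) for $q=t$ is the first claim of~(A). The second follows from (\ref{eq-chain}) together with (A) for the last portion.

\medskip\noindent\emph{Proof of (B).}
Since $e_{q+1}$ is a descendant of~$v_q$, we have $a_{v_{q+1}}\le a_{e_{q+1}}\le a_{v_q}$. Suppose that $v_q$ and $v_{q'}$ have the same class, where $1\le q<q'$. Then
\[a_{v_{q'}}\le a_{e_{q'}}\le a_{v_q}\le a_{e_q}.\]
So $v_{q'}$ is a candidate for~$e_q$, and $v_q$ comes no later than~$v_{q'}$ in the well-order. In particular $|a_{v_q}|\le|a_{v_{q'}}|$, which forces $a_{v_q}=a_{e_{q'}}$. Hence $v_q$ is a candidate for~$e_{q'}$, and $v_{q'}$ comes no later than~$v_q$. We conclude that $v_q=v_{q'}$.

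Thus there are at most $K+1$ distinct nodes among the~$v_q$, and at most $d(K+1)$ distinct numbers in~(\ref{eq-chain}). So at most $d(K+1)$ portions contain a proper step, counting the last one. Each contains at most~$H_{r+1}$ of them, which proves~(B).

\medskip\noindent\emph{Proof of (C).}
Write $\alpha=\alpha_{r+1}$, so that $\alpha_r=\lambda\alpha$. We prove the inequality in (C) for all expansions in~$\widehat U$ that start at the root of a copy of some~$\widehat U_v$. We use induction on the number of substitutions, the case of no substitution being trivial.

Let $x$ be the rank of the starting cell. The substitutions made within this copy form an expansion in~$\widehat U_v$. Let it have constant~$w_0$ and hole cells of ranks $y_1,\ldots,y_l$. By (C) for~$\widehat U_v$,
\[w_0+\sum_jy_j^\alpha\le x^\alpha.\]
Each of these hole cells is the end of a thread from the starting cell, so $y_j\le x$ by~(A). We bound its contribution to the left side of the desired inequality.

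If the hole is also one of~$\widehat U$, the contribution is $y_j^{\lambda\alpha}\le x^{(\lambda-1)\alpha}y_j^\alpha$. Otherwise the cell has been replaced by a root cell of some rank~$y_j'$, which is expanded with fewer substitutions. By induction and~(\ref{eq-jump}), its contribution is at most $(y_j')^{\lambda\alpha}\le x^{(\lambda-1)\alpha}y_j^\alpha$. Finally, $w_0\le x^{(\lambda-1)\alpha}w_0$, since $x\ge1$ or $w_0=0$. The total is therefore at most $x^{(\lambda-1)\alpha}\cdot x^\alpha=x^{\alpha_r}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-round}}

Lemma~\ref{lem-shallow} speaks only about the root and ignores liveness. We add three indices to deal with both points.

\begin{proof}
Let $V=\max\{3,|T|(b+1)^d\}$. By Remark~\ref{rem-finite}, some graph with at most $V$ vertices unfolds to a live derivation with a ranking bounded by~$b$. A downward path that enters no marked child has fewer than $V$ edges. Otherwise it would contain a cycle of the graph, and repeating that cycle would contradict liveness.

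Add indices $\zeta$, $\top$, and~$\top'$, and put $d'=d+3$. For each rule and each of its children~$j$, add the constraints
\begin{align*}
x[\zeta]&\ge1+x_j[\zeta]&&\text{if $j$ is not marked,}\\
x[\top]&\ge x_j[i]&&\text{for }i\in I\cup\{\top\},\\
x[\top']&\ge x_j[i]&&\text{for }i\in\{\zeta,\top'\}.
\end{align*}
Let $x_u[\zeta]$ be the length of a longest path from~$u$ that enters no marked child, and let $x_u[\top]=b$ and $x_u[\top']=V$. This extends the ranking, and all ranks are at most~$V$.

Apply Lemma~\ref{lem-shallow} to the extended system, with $\lambda$ chosen below. In the rearrangement, every cell lies on a thread from the root, via $\top$ or~$\top'$. Hence \emph{every} thread has at most $H$ proper steps. All steps between $\zeta$-cells are proper, so the rearrangement is live. It remains to construct rankings for the indices in~$I$, whose constraints do not mention the new indices.

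Let the \emph{depth} $\delta(\xi)\le H$ of a cell~$\xi$ be the largest number of proper steps on a thread from~$\xi$. Depth does not increase along a step, and it decreases along a proper step. Call a cell \emph{null} if its inherited rank is~$0$. By similarity, each constraint of a null cell has constant~$0$ and only null cells on its right side.

\medskip\noindent\emph{Item~\ref{round-bound}.}
Take $\lambda=\infty$, so that $H\le Z^{\poly(d)}$. Assign $0$ to the null cells and $W\cdot3^{\delta(\xi)}$ to every other cell~$\xi$. Consider a constraint of a cell of depth~$\delta$ that is not null. If one of its steps is not proper, then its right side equals the number assigned to the target of that step, which is at most $W3^\delta$. Otherwise the right side is a constant, or it is at most $W+2W3^{\delta-1}$ with $\delta\ge1$. In both cases it is at most $W3^\delta$. So we have a ranking, and $b\le W3^H$.

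\medskip\noindent\emph{Item~\ref{round-bits}.}
Choose $\lambda$ such that $\lambda^{d'+1}=1+\epsilon/(4\ln V)$. Then $\ln\lambda\ge\epsilon/(8(d'+1)\ln V)$, and so
\[\kappa\le5+16(d'+1)(\ln V)^2/\epsilon.\]
By Item~\ref{round-bound}, we have $\ln V\le Z^{\poly(d)}$, and hence $H\le(Z/\epsilon)^{\poly(d)}$. For a suitable~$g_0$, the assumption on~$p$ therefore gives $2^{p-1}\ge4(H+1)/\epsilon$. Put $\mu=1+2^{1-p}$. Then $\mu^{H+1}\le\exp(\epsilon/4)$. Also, for every $S\in\nats$, the interval $[S,\mu S]$ contains a $p$-bit number.

For a cell~$\xi$ with index in~$I$, let $\hat x(\xi)$ be the supremum of the constants of its expansions. Either $\xi$ is a root cell, or it is an expansion of the root cell with index~$\top$. So Lemma~\ref{lem-shallow} gives
\[\hat x(\xi)\le b^{1+\epsilon/(4\ln V)}\le\exp(\epsilon/4)\,b.\]
Expansions of the cells on the right side of a constraint combine to an expansion of its left side. Hence $\hat x$ is a ranking. It vanishes on null cells.

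Let $\tilde x(\xi)$ be the largest $p$-bit number that is at most $\mu^{\delta(\xi)+1}\hat x(\xi)$. Then $\tilde x(\xi)\le\exp(\epsilon/2)\,b\le(1+\epsilon)b$. To see that $\tilde x$ is a ranking, consider a constraint of~$\xi$, and let $S$ be its right side evaluated with~$\tilde x$.

If one of its steps, say to~$\xi'$, is not proper, then $S=\tilde x(\xi')$. This is a $p$-bit number that is at most $\mu^{\delta(\xi)+1}\hat x(\xi)$, so $S\le\tilde x(\xi)$. Otherwise all cells on the right side have smaller depth, so $S\le\mu^{\delta(\xi)}\hat x(\xi)$. The $p$-bit number in $[S,\mu S]$ then shows that $S\le\tilde x(\xi)$.
\end{proof}

\subsection{Proofs Omitted in Subsection~\ref{sub-one}}

\subsubsection{Proof of Lemma~\ref{lem-system}}

We translate between strategies of value at most~$b$ and live derivations with ranks at most~$b$.

\begin{proof}
\emph{From strategies to derivations.}
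Let $\val(\sigma)\le b$. A \emph{history} is a finite path from the initial configuration that is consistent with~$\sigma$. Every history~$h$ satisfies $\ow(h)\le b$. A \emph{completion} of~$h$ is a history that extends $h$ by a complete path, and its outcome is the outcome of that path. Let $O(h)$ be the set of these outcomes. For $e\in O(h)$, let $h\cdot e$ be a completion with outcome~$e$ whose open weight is maximal.

We build a derivation whose nodes are histories, starting with the history of length zero. The type of~$h$ consists of its last head and~$O(h)$. At a choice, the children are the histories that extend $h$ by one move. At a call, they are the one-move extension~$h_0$ and the histories $h_e=h_0\cdot e$ for $e\in O(h_0)$. The root has the initial type because the stack is never emptied. Define
\[
x_h[\circ]=b,\qquad x_h[*]=b-\ow(h),\qquad x_h[q,f]=\ow(h\cdot(q,f))-(1-f)\,\ow(h)
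\]
for $(q,f)\in O(h)$, and let all other ranks be~$0$. All these numbers lie between $0$ and~$b$.

At a return of weight~$w$, there is one completion, and its open weight is $(1-f)\ow(h)+w\le b$. This gives both constraints. At a choice, the open weight does not change, and each completion of a child is a completion of~$h$ with the same outcome. So the requirements of the rule are met.

At a call, we have $\ow(h_0)=\ow(h)$, and so $x_h[*]=x_{h_0}[*]$. For $e=(q,f)\in O(h_0)$, we have
\[x_{h_0}[e]+x_{h_e}[*]=b-(1-f)\,\ow(h),\]
which gives the remaining constraints for $\circ$ and~$*$. Let $e'=(q',f')\in O(h_e)$. Then $h_e\cdot e'$ is a completion of~$h$ with outcome $(q',\max\{f,f'\})$. If $f'=0$, maximality gives
\[x_{h_0}[e]+x_{h_e}[e']=\ow(h_e\cdot e')-(1-f)\,\ow(h)\le x_h[q',f].\]
If $f'=1$, it gives $x_{h_e}[e']=\ow(h_e\cdot e')\le x_h[q',1]$.

The histories on an infinite branch converge to a play that is consistent with~$\sigma$. This play visits infinitely many accepting vertices. They are returns, and no node on the branch ends in a return. So they all lie on the finite paths that are skipped between some $h_0$ and~$h_e$. Hence infinitely many children on the branch are marked, and the derivation is live.

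\medskip\noindent\emph{From derivations to strategies.}
Take a live derivation with a ranking bounded by~$b$. Player~$0$ traverses it along with the play. At her own choices she takes the transition of the unique child. At his choices she moves to the child for the transition taken. At a call she moves to child~$0$. If the path that starts there becomes complete, with outcome~$e$, she continues at child~$e$ of the call.

Let $\pi$ be a path that follows this traversal from a node~$u$ of type $(p,\gamma,O)$, and that has no complete proper prefix. We claim the following.
\begin{enumerate}
\item[(i)] If $\pi$ is complete with outcome~$e$, then $e\in O$ and $\ow(\pi)\le x_u[e]$.
\item[(ii)] If no vertex of~$\pi$ other than the last is accepting, then $w(\pi)\le x_u[*]$.
\item[(iii)] We have $\ow(\pi)\le b$.
\end{enumerate}
Claim~(i) also shows that the child needed after a call exists. We use induction on the length of~$\pi$. Paths of length zero, returns, and choices are immediate from the rules. So are calls for which the path from child~$0$ is not yet complete.

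In the remaining case, $\pi$ consists of the call move, a complete path~$\pi_0$ from child~$0$ with some outcome $e=(q,f)$, and a path~$\pi_1$ from child~$e$. Note that $\pi$ is complete if and only if $\pi_1$ is. In that case, if $\pi_1$ has outcome $(q',f')$, then $\pi$ has outcome $(q',\max\{f,f'\})\in O$.

Suppose that a vertex of~$\pi_1$ other than the last is accepting. Then $\ow(\pi)=\ow(\pi_1)$, claim~(ii) is vacuous, and (i) and (iii) follow by induction and from $x[q',1]\ge x_e[q',1]$. Otherwise,
\[\ow(\pi)=\ow(\pi_0)+w(\pi_1)\le x_0[e]+x_e[*],\]
which gives (ii) and~(iii). If $\pi_1$ is complete, we also have $\ow(\pi)\le x_0[e]+x_e[q',0]\le x_u[q',f]$, which gives~(i).

By (iii) at the root, all prefixes of a consistent play have open weight at most~$b$. The play also determines a branch. At a choice, the branch follows the play. At a call, it takes child~$0$ if the path from there never becomes complete, and otherwise the child for its outcome. From a node on this branch, the play never drops below the current stack height. So the branch contains no return and is infinite. By liveness it has infinitely many marked children, and thus the play has infinitely many accepting positions. Hence the strategy has value at most~$b$.

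Finally, let the derivation be the unfolding of a finite graph. The transducer stores a vertex of the graph and a flag that records whether an accepting vertex has been left since the latest pending call. At a call, it pushes this pair and continues at child~$0$ with flag~$0$. At a return to~$q$, it updates its flag to some~$f$ and pops a pair~$(u,\bar f)$. It then continues at child~$(q,f)$ of~$u$ with flag $\max\{f,\bar f\}$.
\end{proof}

\subsection{Proofs Omitted in Subsection~\ref{sub-many}}

\subsubsection{Proof of Lemma~\ref{lem-price}}

Phases of $\game_{B,s}$ correspond to phases of~$\game$, apart from an extra first phase of weight~$kM$ if the initial vertex is accepting. By~(\ref{eq-phase}), it suffices to estimate $A+\norm{z}$ in a single phase. At its start, $A$, $c$, and $z$ are zero.

\begin{proof}
\emph{Item~\ref{price-complete}.}
Player~$0$ selects edges according to a strategy of value at most~$B$. Then every phase ends, and $\norm{c}\le m$ throughout. To choose the prices, define
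\[\psi(y)=\min\{1,\max\{0,y/s\}\}\qquad\text{and}\qquad\varphi(y)=\int_0^y\psi(t)\,dt.\]
We have $\varphi(y)\ge\max\{0,y-s/2\}$ for all real~$y$. In a round for~$i$, she names $\theta=\psi(\lfloor z_i-c_i\rfloor)$, which is a multiple of~$1/s$.

The round changes $z_i-c_i$ by $\beta-\eta\in[-1,1]$. On the interval traversed, $\psi$ differs from~$\theta$ by at most~$2/s$. So $\varphi(z_i-c_i)$ grows by at most $\theta(\beta-\eta)+2(\beta+\eta)/s$. Summing over all rounds of the phase gives
\[A+\sum_i\varphi(z_i-c_i)\le\frac2s\,(|z|+|c|)\le\frac2s\cdot3km=6ks.\]
For an index~$i$ with $z_i=\norm{z}$, we have $\norm{z}\le c_i+\varphi(z_i-c_i)+s/2$. As $\varphi$ is nonnegative, we obtain $A+\norm{z}\le m+6ks+s/2\le m+7ks$.

\medskip\noindent\emph{Item~\ref{price-sound}.}
Player~$0$ simulates a play of $\game_{B,s}$ that is consistent with~$\sigma'$. She copies the edges that Player~$1$ selects in~$\game$, and she supplies his bits~$\beta$ herself. Write $y_i=c_i-z_i$. In a round for~$i$ in which $\sigma'$ names the price~$\theta$, she takes
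\[\beta=1\quad\text{if and only if}\quad\norm{c}\le M\ \text{ and }\ \theta<y_i/s,\]
using the values before the round. This is legal, because $\beta=1$ implies $z_i<c_i\le M$. Since $\sigma'$ has finite value, every phase ends.

Consider a round that starts with $\norm{c}\le M$. The choice of~$\beta$ ensures $(\theta-y_i/s)(\eta-\beta)\ge0$. Hence $y_i^2/(2s)$ grows by
\[\frac{y_i(\eta-\beta)}{s}+\frac{(\eta-\beta)^2}{2s}\le\theta(\eta-\beta)+\frac{\eta+\beta}{2s}.\]
Now consider the first moment at which $\norm{c}>M$, or the end of the phase if there is no such moment. Then $|c|+|z|\le2kM+1$, and summing over the rounds so far gives
\[A\ge\sum_i\frac{y_i^2}{2s}-\frac{2kM+1}{2s}.\]
For an index~$i$ with $c_i=\norm{c}$, we have $\norm{z}\ge\norm{c}-y_i$ and $y_i^2/(2s)-y_i\ge-s/2$. Therefore,
\[A+\norm{z}\ge\norm{c}-\frac s2-2ks-\frac1{2s}\ge\norm{c}-3ks.\]
In all later rounds of the phase we have $\beta=0$, so $A+\norm{z}$ does not decrease. At the end of the phase it is at most $m+8ks$, by the assumption on~$\sigma'$. Thus, at the moment considered,
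\[\norm{c}\le m+11ks<M.\]
So this moment is the end of the phase. Moreover, no edge with a lowered weight was used, as it would contribute~$M$ to an entry of~$c$. Hence each weight of the phase in~$\game$ is at most $(m+11ks)B/m=(1+11k/s)B$.

To implement this strategy, we run the transducer for~$\sigma'$, keep $z$ in the finite control, and keep the integers $2Bc_i$ in the registers. Choosing~$\beta$ then amounts to comparing registers with constants.
\end{proof}

\subsection{Proofs Omitted in Section~\ref{sec-lower}}

\subsubsection{Proof of Theorem~\ref{thm-lower}}

We first prove the upper bounds. Then we describe one reduction and instantiate it with three encodings of addresses.

\begin{proof}
The upper bound in Item~\ref{low-one} is Theorem~\ref{thm-main}, since $n'$ is at most exponential in the length of the input. To decide $\val(\game)\le b$ exactly, store the weight of the current phase in the control state, and let Player~$0$ lose if an entry exceeds~$b$. This gives a pushdown B\"uchi game with $O(n(b+1)^k)$ control states, which can be solved in time exponential in its size~\cite{Wal01}. For doubly exponential~$b$, this is triply exponential time. By Theorem~\ref{thm-main}, trying all such~$b$ determines the value.

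\medskip\noindent\emph{The reduction.}
Alternating polynomial, exponential, and doubly exponential space are equal to \EXP, 2\EXP, and 3\EXP, respectively~\cite{CKS81}. Fix an alternating one-tape machine all of whose computations halt, and in which each non-halting configuration has two successors, numbered $0$ and~$1$. Let $S$ be its space bound on the given input. We represent a machine configuration by a \emph{row} of $S$ \emph{entries}. Each entry has an address in $\{0,\ldots,S-1\}$ and a letter, and the letter under the tape head includes the state. The letter at address~$a$ of a successor is determined by the number of the successor and by the previous letters at $a-1$, $a$, and $a+1$, as far as these exist.

The game has a \emph{goal}, which is accepting, and a \emph{sink}, which is not. Both loop with weight zero, and nothing else is accepting. Player~$0$ pushes a row, followed by a separator. Player~$1$ may then raise one of the challenges below. If he does not, the game proceeds according to the machine state in the row, which the control remembers. An accepting state leads to the goal, and a rejecting or missing state leads to the sink. For an existential state Player~$0$ pushes a successor number, and for a universal state Player~$1$ does. Then Player~$0$ pushes the next row. All these moves have weight zero.
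\begin{itemize}
\item In a \emph{format challenge}, Player~$1$ claims that the top row does not consist of entries with addresses $0,\ldots,S-1$ in this order, or that it is the first row and not the initial configuration.

\item In a \emph{content challenge}, which is available from the second row on, Player~$1$ pops the top row and selects one of its entries. Popping its address~$a$ costs $(a,S-1-a)$. Then Player~$0$ pops the previous row and selects one of its entries. Popping its address~$a'$ costs $(S-1-a',a')$. The control remembers the successor number, the letter of his entry, and the letters of her entry and its neighbors. The play moves to the goal if they agree with the transition function of the machine, and to the sink otherwise. A player who fails to select an entry loses.
\end{itemize}
We implement the challenges below so that two properties hold. If a format claim is true, Player~$1$ can force value at least~$S$. If it is false, Player~$0$ can force value at most~$S-1$.

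Suppose the machine accepts. Then Player~$0$ pushes correct rows, chooses accepting successors, and answers content challenges with $a'=a$. By~(\ref{eq-test}), the value is at most~$S-1$.

Suppose the machine rejects. Then Player~$1$ chooses rejecting successors and challenges the first incorrect row. If no completed row is incorrect, the goal is never reached. If the first incorrect row has the wrong format, he raises a format challenge. Otherwise he selects an entry with a wrong letter. Then she either selects the same address and ends in the sink, or she selects another one and incurs weight at least~$S$. So the value is at least~$S$, which exceeds $(1+1/S)(S-1)$.

\medskip\noindent\emph{Item~\ref{low-zero}.}
Let $S$ be polynomial. An entry is a single stack symbol, which also records whether it belongs to the first row. The transitions enforce the format by inspecting the top symbol, so format challenges are not needed. The cost of an address is the weight of a single transition. The number of control states depends only on the machine. Take a machine for an \EXP-complete language and $\epsilon=1/S$. An algorithm polynomial in $N$ and $1/\epsilon$ would decide this language in polynomial time, which contradicts the time hierarchy theorem.

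\medskip\noindent\emph{Item~\ref{low-one}.}
Let $S=2^\ell$ with $\ell$ polynomial. An address is a string of $\ell$ bits. Format errors are recognized by a nondeterministic finite automaton of polynomial size that reads the stack from the top. For instance, it detects a wrong increment by guessing two adjacent addresses and a bit position, and computing the carry into that position. In a format challenge, Player~$1$ runs this automaton while popping. The play moves to the sink if his run accepts and to the goal otherwise.

In a content challenge, bit~$j$ of his address costs $(2^j,0)$ if it is~$1$ and $(0,2^j)$ if it is~$0$. For her address, the two costs are exchanged. These costs add up as required. With $\epsilon=2^{-\ell}$, this proves hardness for~$k=2$.

For the second claim, use $2\ell$ weights, indexed by pairs $(j,\beta)$ of a position and a bit. A bit~$\beta$ at position~$j$ adds~$1$ to weight $(j,\beta)$ in his address and to weight $(j,1-\beta)$ in hers. The total has norm~$1$ if the addresses agree and norm~$2$ otherwise. So the value is at most~$1$ if the machine accepts and at least~$2$ if it rejects.

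\medskip\noindent\emph{Item~\ref{low-two}.}
Let $S=2^L$, where $L=2^\ell$ and $\ell$ is polynomial. An address now consists of $L$ bits. Each bit is accompanied by an $\ell$-bit \emph{tag} that gives its position.

We first describe a subgame that starts with a tag~$j$ on top of the stack, removes it, and charges~$2^j$ to a weight specified by the control state. Player~$0$ has two options.
\begin{itemize}
\item She claims $j=0$. The tag is popped and checked. If it is zero, weight~$1$ is charged, and otherwise the play moves to the sink.
\item She pushes a marker and two $\ell$-bit strings over a separate copy of the alphabet, claiming that both are~$j-1$. Player~$1$ may dispute this by running a polynomial-size automaton on the three topmost tags, which ends the play in the sink or the goal as above. Otherwise the subgame is played for both new tags in turn. When the marker reappears, it is popped together with~$j$.
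\end{itemize}
Player~$1$ can answer every false claim by forcing the sink. If all claims are true, induction on~$j$ shows that the subgame charges exactly~$2^j$, unless he disputes a claim. In that case the goal is reached with no more than that weight. Using this subgame, content challenges are implemented as in Item~\ref{low-one}.

For format challenges, a polynomial-size automaton detects the following errors: a syntactically malformed row, an address whose tags are not $0,\ldots,L-1$, a first address that is not all zeros, a last address that is not all ones, an earlier address that is all ones, and wrong letters in the first row. The only other possible error is a pair of adjacent addresses in which the upper one is not the lower one plus one.

To claim such an error, Player~$1$ selects the pair and marks one position~$j$ while popping the upper address. Then Player~$0$ marks one position~$j'$ while popping the lower address. The control checks that the two marked bits differ if and only if all bits of the lower address that are less significant than~$j'$ are~$1$. It moves to the goal if so and to the sink otherwise. Meanwhile, weights are charged as in a content challenge, with each bit replaced by the indicator of its being marked. By~(\ref{eq-test}) with $a=2^j$ and $a'=2^{j'}$, the total has norm~$S-1$ if $j=j'$ and at least~$S$ otherwise.

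If the format is correct, she answers with $j'=j$ and achieves value at most~$S-1$. If the format is wrong and the automaton cannot detect it, he marks a wrong bit of a wrong increment and forces value at least~$S$. So the format challenge has both required properties.

Hence the machine accepts if and only if $\val(\game)<2^L$, and $L$ has polynomially many bits. Finally, a doubly exponential algorithm for the exact value would decide this problem in 2\EXP, again contradicting the time hierarchy theorem.
\end{proof}

\end{document}
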